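# Normalized Maximum Likelihood in Polynomial Time for Change Points, Automata and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the logarithmic loss, the minimax forecaster for a class of sources is its normalized maximum likelihood (NML) distribution, whose predictions are ratios of exponentially large sums. We show that the minimax regret can be computed and attained, to within any additive $\epsilon$, in randomized polynomial time for every class assembled by dynamic programming from classes with a computable NML. This covers piecewise stationary sources with any alphabet and any number of changes, expert sequences accepted by an automaton, decision trees in fixed dimension, and histograms with unknown bins. We also show that a closed form for the maximum likelihood is not enough: the problem is intractable for Bayesian networks and for finite-state sources, even when their structure is given. The algorithm extends to switching portfolios.

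## 1 Introduction

Sequential probability assignment underlies online learning, universal coding and model selection by minimum description length (Cesa-Bianchi and Lugosi, 2006; Grünwald, 2007). A forecaster announces a distribution for the next symbol and pays the negative logarithm of the probability it gave to the outcome. Its regret is the excess of its total loss over that of the best source in a reference class. Shtarkov (1987) solved this game: the optimal forecaster normalizes the maximized likelihood, and the minimax regret is the logarithm of the normalizer.

This solution is not an efficient algorithm, because each prediction sums over all possible futures. Efficient implementations are known for special models, such as multinomials (Kontkanen and Myllymäki, 2007a), tree-structured networks with a fixed number of values per variable (Kontkanen et al., 2007), and families with a low-dimensional sufficient statistic (Barron et al., 2014). For general Bayesian networks, the lack of an algorithm has led to the use of surrogates (Silander et al., 2008).

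Many classes of interest have an unknown discrete structure, such as a segmentation, a path or a tree. For these, the standard efficient method is to average over structures. This approach has been developed for piecewise stationary sources (Merhav, 1993; Willems, 1996; Shamir and Merhav, 1999; György et al., 2012), for shifting experts (Herbster and Warmuth, 1998; Koolen and de Rooij, 2013), for expert sequences accepted by a weighted automaton (Mohri and Yang, 2017), and for prunings of a tree (Helmbold and Schapire, 1997). For histograms, the cut points are encoded separately (Kontkanen and Myllymäki, 2007b). The resulting bounds can match the leading terms of the minimax regret, but they leave a remainder that grows with the size of the structure. To our knowledge, it has remained open whether the minimax regret itself can be attained in polynomial time, even for binary sources with $k$ changes when $k$ is part of the input.

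A separate line of work concerns approximate counting. Randomized approximation schemes exist for the number of words accepted by a nondeterministic automaton (Arenas et al., 2021), and by a context-free grammar or a decomposable Boolean circuit (Meel and de Colnet, 2026). A simple unbiased estimator for these counts appears in arXiv:2612.23540. Related schemes handle the probability of a regular language under a hidden Markov model (Sun and Meel, 2026) and the total variation distance between structured circuits (Bhattacharyya et al., 2026).

We answer the question above positively for all classes built from tractable ones by unions and products, with arbitrary sharing of subproblems. For piecewise stationary sources, the resulting forecaster matches, up to $\epsilon$, every guarantee that is a function of the number of segments plus a sum over the segments. This includes guarantees that were previously attained only in exponential time.

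Section 3 gives the algorithm and its analysis, which adapt the counting methods above to real weights and to base classes given as black boxes. We also prove that the black boxes cannot be replaced by small explicit circuits. Section 4 derives the applications. Section 5 proves hardness for Bayesian networks and finite-state sources, and Section 6 treats portfolios and adversarial experts.

## 2 Learning setup

Let $\Sigma$ be an alphabet of size $A\ge2$ and let $T$ be a known horizon. In round $t$, the forecaster outputs a distribution $q_t$ on $\Sigma$ and then observes $x_t$. We write $q(x)=\prod_t q_t(x_t)$. Logarithms are natural, and $0^0=1$.

The reference class $\mathcal P$ is a family of distributions on $\Sigma^T$ with bounded weights $w(p)>0$. Ordinary regret corresponds to $w\equiv1$. The *envelope* of the class and the regret on a sequence $x$ are
$$
M(x)=\sup_{p\in\mathcal P}w(p)\,p(x),\qquad \mathrm{Reg}(q,x)=\log\frac{M(x)}{q(x)} .
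$$
Sequences with $M(x)=0$ are ignored.

For a prefix $u$, let $Z(u)$ be the sum of $M$ over all completions of $u$. The *Shtarkov sum* $Z$ is its value at the empty prefix. Since $q$ sums to one, every forecaster has regret at least $\log Z$ on some sequence. The NML forecaster
$$
q_t(a)=Z(x_1\cdots x_{t-1}a)\,/\,Z(x_1\cdots x_{t-1})
$$
has regret $\log Z$ on every sequence. Thus $\log Z$ is the minimax regret.

We describe envelopes by circuits. A *circuit* is a directed acyclic graph in which all nodes are reachable from a root $o$. Each node $v$ has a nonempty *scope* $I_v\subseteq[T]$, with $I_o=[T]$, and computes a function $M_v:\Sigma^{I_v}\to\mathbb R_{\ge0}$. We write $y_v$ for the restriction of a string $y$ to $I_v$. There are three kinds of nodes.

- A **base node** has no children. We require it to be *tractable*: for any assignment to an initial segment of $I_v$, the sum of $M_v$ over its completions is a rational number computable in polynomial time.
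- A **product node** has two children $a,b$ whose scopes partition $I_v$. It computes $M_v=M_a\otimes M_b$, that is, $M_v(y)=M_a(y_a)M_b(y_b)$.
- A **union node** has children $c_1,\dots,c_d$ with scope $I_v$ and rational weights $w_j>0$. It computes $M_v(y)=\max_j w_jM_{c_j}(y)$. We denote the smallest maximizing index by $j_v(y)$.

These rules give the envelope of a product of classes and of a weighted union of classes. Tractability says that the NML of a base class is computable. In particular, we can evaluate a base function, compute its total mass, and sample in proportion to it one symbol at a time.

A *derivation* from $v$ starts at $v$ and follows both children of each product node and one child of each union node. It is a tree, because scopes are nonempty and are disjoint across a product. Let $s$ be the number of nodes and edges of the circuit, and let $m\le s$ be the largest number of nodes in a derivation. For a nonnegative function $f$, we write $|f|=\sum_yf(y)$, and we set $Z_v=|M_v|$. Running times count the bit length of the input.

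## 3 Envelope-Sum algorithm

The total mass of a product is the product of the masses. The difficulty lies at union nodes, where the mass depends on how the children overlap. Our algorithm therefore represents each $M_v$ by a random function $\widehat M_v$ supported on at most $N$ strings. At a union node, it keeps a string supplied by a child only if that child attains the *exact* maximum, with ties broken by index. Below, $\delta_y$ denotes the indicator function of $y$.

> **Algorithm 1: Envelope-Sum**
>
> For each node $v$, children first:
>
> 1. If $v$ is a base node, set $R_v=M_v$.
> 2. If $v$ is a product node, set $R_v=\widehat M_a\otimes\widehat M_b$.
> 3. If $v$ is a union node, set $R_v(y)=w_j\widehat M_{c_j}(y)$ with $j=j_v(y)$.
> 4. If $R_v=0$, set $\widehat M_v=0$. Otherwise, draw $Y_{v,1},\dots,Y_{v,N}$ independently from $R_v/|R_v|$ and set $\widehat M_v=\frac{|R_v|}{N}\sum_{i=1}^N\delta_{Y_{v,i}}$.
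>
> Return $\widehat Z=|\widehat M_o|$.

A draw at a product node joins one stored string from each child. At a union node with $d$ children, we compute $j_v$ on at most $dN$ strings, each by one evaluation of the circuit. A run therefore takes $O(s^2N)$ steps, where a step is an arithmetic or string operation, a random draw, or a call to a base node.

**Theorem 1.** *For every circuit and every $N\ge3m$,*
$$
\mathbb E\,\widehat Z=Z_o,\qquad \operatorname{Var}\widehat Z\le\frac{3m}{N}\,Z_o^2 .
$$

The proof is in Appendix A. The variance bound depends only on the size of one derivation. It does not depend on the alphabet, the weights, or the number of competing structures.

Several ingredients are known. Assigning each string to one canonical child goes back to Karp et al. (1989). Reusing samples across a circuit, and bounding their dependence by substitution below shared nodes, is due to Meel and de Colnet (2026). The estimator of arXiv:2612.23540 is also unbiased and makes a bounded number of draws per gate. Our weighted analysis views the algorithm as a sequential Monte Carlo method (Lindsten et al., 2017) and uses the change of measure of Andrieu et al. (2010).

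**Forecaster.** To estimate $Z(u)$, multiply each base function by the indicator of agreement with $u$, and take the median $\widetilde Z(u)$ of several runs. After observing $u$, predict
$$
q_t(a)=\frac{\widetilde Z(ua)}{\sum_{b\in\Sigma}\widetilde Z(ub)} ,\tag{1}
$$
or predict uniformly if the denominator vanishes. One random seed is drawn before the game and reused for every prefix.

**Theorem 2.** *Suppose that a circuit computes the envelope of $\mathcal P$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over the seed, the forecaster (1) satisfies*
$$
\max_{x\in\Sigma^T}\mathrm{Reg}(q,x)\le\log Z+\epsilon ,
$$
*and the estimate of $\log Z$ has error at most $\epsilon$. Each round takes $O\big(As^2mT^2\epsilon^{-2}(T\log A+\log\frac1\delta)\big)$ steps, each of polynomial bit complexity.*

The proof is in Appendix B. The guarantee holds for all sequences at once. The seed may therefore be shown to the adversary, or shared by an encoder and a decoder.

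Some approximation is needed for circuits in general. For a class of point masses, $Z$ is the cardinality of the class, and counting the words of a given length accepted by a nondeterministic automaton is #P-hard (Àlvarez and Jenner, 1993).

When every base scope is a single coordinate, there is another route to estimating $Z$: round the log-likelihoods and count the level sets of $M$ by the method of Meel and de Colnet. The next result shows that such circuits are exponentially large in the alphabet size, even for one stationary segment.

**Proposition 1.** *There are constants $c_0,c_1>0$ with the following property. Let $A\ge c_1$ and $T\ge c_1A$, and let $M$ be the envelope of all i.i.d. sources on $\Sigma$. If a circuit with singleton base scopes computes a function $M'$ with $|\log M'-\log M|\le c_0T$ everywhere, then it has at least $e^{c_0A}$ nodes.*

The proof is in Appendix C.

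## 4 Classes with unknown structure

The proofs for this section are in Appendix D.

### 4.1 Piecewise stationary sources

A piecewise stationary source divides $[T]$ into intervals $J_1,\dots,J_k$. It emits independent symbols, with an arbitrary distribution $\theta_i$ on $J_i$. Fix penalties $b_k\in\mathbb R\cup\{+\infty\}$, not all infinite, and a real penalty $b_J$ for each interval $J$. Assume that the numbers $e^{-b_k}$ and $e^{-b_J}$ are rational. Give the source the weight $\exp(-b_k-\sum_ib_{J_i})$, omitting sources of weight zero.

**Corollary 1.** *For this class, the guarantees of Theorem 2 hold in time polynomial in $T$, $A$, $1/\epsilon$ and $\log(1/\delta)$. In particular:*

1. *For every $k$, the minimax regret against sources with at most $k$ segments is attained to within $\epsilon$.*
2. *Suppose that some forecaster, efficient or not, has unweighted regret at most $b_k+\sum_ib_{J_i}$ against every piecewise stationary source on every sequence. Then forecaster (1) has the same guarantee with $\epsilon$ added.*

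The excess $\epsilon$ is a total over the whole game, and the degree of the polynomial depends on neither $k$ nor $A$.

### 4.2 Automata, trees and histograms

**Corollary 2.** *The guarantees of Theorem 2 hold in polynomial time for each of the following classes.*

1. *Sequences of experts accepted by a weighted automaton, possibly nondeterministic, where a sequence has the largest weight of its accepting paths. Each expert's prediction is a known function of the round and of the state of a given deterministic automaton that reads the past outcomes.*
2. *Axis-parallel decision trees with at most $k$ leaves and an arbitrary distribution on $\Sigma$ at each leaf. The covariates are known in advance and have fixed dimension.*
3. *I.i.d. sources on $\{1,\dots,A\}$ whose mass function is constant on each of $k$ unknown intervals.*

In the first class, no choice of prior makes a Bayesian mixture nearly minimax in general. The suboptimality of mixtures is a known phenomenon (Cesa-Bianchi and Lugosi, 2006, Chapter 9). The following example shows that the ratio is unbounded already for two shifting experts.

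**Proposition 2.** *Let $\Sigma=\{-1,1\}$ and $T=k\ell$ with $\ell\ge2$. Consider the experts $p_\pm(a)=(1\pm a/\ell)/2$ and the class of expert sequences with at most $k$ segments. Then*
$$
\log Z\le k\sqrt{2\log(e\ell)/\ell},
$$
*whereas every Bayesian mixture of expert sequences has worst-case regret at least $k/2$.*

## 5 Classes with tied parameters

One might hope that an efficient maximum likelihood algorithm always suffices. We rule this out for two standard models, in which the data determine which outcomes share a parameter.

The first model is a *Bayesian network* on a given graph, with binary variables, in-degree at most two, and arbitrary conditional probability tables. The sequence lists the bits of $n$ independent samples, where $n\ge3$ is any fixed integer. The second is a *finite-state source* on a given deterministic automaton over $\{0,1\}$, with an arbitrary Bernoulli parameter at each state. In both models, the maximum likelihood parameters are empirical frequencies.

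Say that a forecaster has *excess* $\Delta$ if, with probability at least $1/2$ over its seed, its regret is at most $\log Z+\Delta$ on every sequence.

**Theorem 3.** *Fix $\kappa\in(0,1)$, and let the horizon $T$ be given in unary.*

1. *For both models, it is NP-hard to compute $\log Z$ with additive error $T^{1-\kappa}$.*
2. *For both models, no polynomial-time forecaster has excess $O(\log T)$ unless $\mathrm{NP}=\mathrm{RP}$.*
3. *For Bayesian networks, no polynomial-time forecaster has excess $T^{1-\kappa}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The proof is in Appendix E. Koivisto (2006) showed that *selecting* parents under the NML score is hard. Theorem 3 concerns the evaluation of NML for a single given network.

## 6 Extension to portfolios and adversarial experts

Now let $\Sigma$ index assets. After the learner chooses $q_t$, the adversary reveals a vector $r_t\in\mathbb Q_{\ge0}^{\Sigma}$, and the loss is $-\log\langle q_t,r_t\rangle$. This also models weighted averaging of adversarial experts, with $r_t(a)$ the probability that expert $a$ gave to the outcome.

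A comparator is a weighted sequence of portfolios $p=(p_1,\dots,p_T)$, which we identify with a product distribution. The regret is
$$
\sup_{p}\ \log\Big(w(p)\prod_t\langle p_t,r_t\rangle\Big)-\sum_t\log\langle q_t,r_t\rangle .
$$
Indicator vectors $r_t$ recover the game of Section 2, so no learner can guarantee less than $\log Z$. This value is attainable without computational constraints (Ordentlich and Cover, 1998; Cesa-Bianchi and Lugosi, 2006, Chapter 10).

**Theorem 4.** *Suppose that a circuit computes the envelope. Suppose also that, at each base node, $\sum_yM_v(y)\prod_{i\in I_v}r_i(y_i)$ is computable in polynomial time for all nonnegative rational vectors $r_i$. Then a polynomial-time learner has regret at most $\log Z+\epsilon$ with probability $1-\delta$ against any adaptive adversary. For a fixed number of assets, this applies to sequences of portfolios with at most $k$ changes, where $k$ is part of the input.*

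The proof is in Appendix F. Earlier algorithms for switching portfolios are mixtures (Singer, 1997; Kozat and Singer, 2009).

## 7 Conclusion

An unknown segmentation, path or tree does not prevent minimax prediction in polynomial time, whereas data-dependent sharing of parameters can. Our forecaster is randomized, needs the horizon, and has a running time of high polynomial degree. The hardness result for Bayesian networks fixes the sample size and lets the network grow. It leaves open the regime in which samples greatly outnumber variables.

## A Proof of Theorem 1

For a node $u$ and a string $y\in\Sigma^{I_u}$, let $\tau_u(y)$ be the derivation from $u$ that follows child $j_v(y_v)$ at each union node $v$. If $M_u(y)>0$, then $M_v(y_v)>0$ for every $v\in\tau_u(y)$.

A *frontier* is a set $F$ of nodes with pairwise disjoint scopes. It may be empty. We write $I_F$ for the union of these scopes.

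**Lemma 1 (Substitution).** *Let $M_u(y)>0$ and let $F\subseteq\tau_u(y)$ be a frontier. If $y'$ agrees with $y$ outside $I_F$, then*
$$
M_u(y')\ge M_u(y)\prod_{v\in F}\frac{M_v(y'_v)}{M_v(y_v)} .
$$

*Proof.* We use induction on $u$. If $F$ is empty or equals $\{u\}$, equality holds. Otherwise $u\notin F$, and $u$ is not a base node. At a product node, split $F$ between the two children and multiply the two inequalities. At a union node, take $j=j_u(y)$. Then $M_u(y)=w_jM_{c_j}(y)$ and $M_u(y')\ge w_jM_{c_j}(y')$, so the inequality for $c_j$ gives the result. ∎

Fix $x$ with $M_o(x)>0$ and put $\tau=\tau_o(x)$. The *pinned run* modifies Algorithm 1 as follows. At each $v\in\tau$, one uniformly chosen draw is set to $x_v$, and the other $N-1$ draws are made as usual. We write $\mathbb P^x$ and $\mathbb E^x$ for this run.

Induction from the base nodes gives two facts.

- In the pinned run, $R_v(x_v)>0$ and $\widehat M_v(x_v)>0$ for all $v\in\tau$. In particular, the run is well defined.
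- In both runs, $R_v$ and $\widehat M_v$ vanish wherever $M_v$ does.

**Lemma 2 (Change of measure).** *For every list $\omega$ of all the draws,*
$$
\mathbb P^x(\omega)=\mathbb P(\omega)\,\frac{\widehat M_o(x)}{M_o(x)} .
$$

*Proof.* Call $\omega$ good if $R_v(x_v)>0$ and $\widehat M_v(x_v)>0$ for all $v\in\tau$. The pinned run is always good. In an ordinary run, $\widehat M_v(x_v)>0$ forces $R_v(x_v)>0$, which forces $\widehat M_c(x_c)>0$ for each child $c$ of $v$ in $\tau$. So an ordinary run with $\widehat M_o(x)>0$ is good. Hence both sides vanish when $\omega$ is not good.

Let $\omega$ be good. Fix $v\in\tau$, let $y_1,\dots,y_N$ be the draws at $v$, and put $\pi=R_v/|R_v|$. Given the earlier draws, their probability in the pinned run is
$$
\frac1N\sum_{i:\,y_i=x_v}\ \prod_{i'\ne i}\pi(y_{i'})
=\frac{\widehat M_v(x_v)}{R_v(x_v)}\prod_{i=1}^N\pi(y_i).
$$
At nodes outside $\tau$, the conditional laws of the two runs agree.

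Put $h_v=\widehat M_v(x_v)/M_v(x_v)$. For all three kinds of nodes, $R_v(x_v)/M_v(x_v)$ is the product of $h_c$ over the children $c$ of $v$ in $\tau$. Therefore $\prod_{v\in\tau}\widehat M_v(x_v)/R_v(x_v)$ telescopes to $h_o$. ∎

**Lemma 3.** *If $N\ge3m$, then $\mathbb E^x\widehat Z\le(1+2/N)^mZ_o$.*

*Proof.* Let $\rho_v=\mathbb E^xR_v$ and $\mu_v=\mathbb E^x\widehat M_v$. Give each node its own independent source of randomness. The two children of a product node have no common descendant, since their scopes are disjoint. Their estimates are therefore independent. Also, the index $j_v(y)$ is not random. At base, product and union nodes respectively, we obtain
$$
\rho_v=M_v,\qquad \rho_v=\mu_a\otimes\mu_b,\qquad \rho_v(y)=w_j\,\mu_{c_j}(y)\ \text{ with } j=j_v(y).\tag{2}
$$
The sampling step gives
$$
\mu_v=\rho_v\ \text{ for }v\notin\tau,\qquad
\mu_v\le\rho_v+\frac{|\rho_v|}{N}\,\delta_{x_v}\ \text{ for }v\in\tau.\tag{3}
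$$

For $v\in\tau$ and a frontier $F\subseteq\tau$, define
$$
\gamma_v=\frac{|\rho_v|}{NZ_v},\qquad
\lambda_F=\prod_{v\in F}\frac{\gamma_vZ_v}{M_v(x_v)} .
$$
For any node $u$ and any $y$ with $M_u(y)>0$, let $\mathcal F_u(y)$ be the family of frontiers $F\subseteq\tau\cap\tau_u(y)$ such that $y$ agrees with $x$ on $I_F$. We claim that
$$
\rho_u(y)\le M_u(y)\sum_{F\in\mathcal F_u(y),\,u\notin F}\lambda_F,
\qquad
\mu_u(y)\le M_u(y)\sum_{F\in\mathcal F_u(y)}\lambda_F .\tag{4}
$$

We prove both inequalities by induction on $u$. The members of $\mathcal F_u(y)$ that omit $u$ are as follows:

- at a base node, only the empty set;
- at a product node, the disjoint unions of a member of $\mathcal F_a(y_a)$ and a member of $\mathcal F_b(y_b)$;
- at a union node, the members of $\mathcal F_{c_j}(y)$, where $j=j_u(y)$.

So the first inequality follows from (2) and the induction hypothesis. The only other possible member is $\{u\}$. It occurs exactly when $u\in\tau$ and $y=x_u$, and it contributes $M_u(x_u)\lambda_{\{u\}}=|\rho_u|/N$. The second inequality now follows from (3).

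Next, fix a frontier $F\subseteq\tau$, and let $S_F$ be the set of $y$ with $M_u(y)>0$ and $F\in\mathcal F_u(y)$. All strings in $S_F$ agree on $I_F$, so distinct ones differ outside $I_F$. Sum Lemma 1 over all $y'$ that agree with $y$ outside $I_F$, and then over $y\in S_F$. No $y'$ is counted twice, and thus
$$
Z_u\ge\sum_{y\in S_F}M_u(y)\prod_{v\in F}\frac{Z_v}{M_v(x_v)} .
$$
It follows that $\lambda_F\sum_{y\in S_F}M_u(y)\le Z_u\prod_{v\in F}\gamma_v$. Summing the first inequality in (4) over $y$ gives
$$
|\rho_u|\le Z_u\prod_{v}(1+\gamma_v),
$$
where $v$ ranges over the nodes of $\tau$ that are strict descendants of $u$ in the circuit.

If all these nodes satisfy $\gamma_v\le2/N$, then
$$
|\rho_u|\le(1+2/N)^mZ_u\le e^{2/3}Z_u\le2Z_u .
$$
For $u\in\tau$, this gives $\gamma_u\le2/N$. By induction, the last display holds at every node. The lemma follows because $\mathbb E^x\widehat Z=|\rho_o|$. ∎

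*Proof of Theorem 1.* Summing Lemma 2 over $\omega$ gives $\mathbb E\widehat M_o(x)=M_o(x)$. This also holds when $M_o(x)=0$. Hence $\mathbb E\widehat Z=Z_o$. By Lemmas 2 and 3,
$$
\mathbb E\widehat Z^2=\sum_x\mathbb E\big[\widehat M_o(x)\widehat Z\big]
=\sum_{x:\,M_o(x)>0}M_o(x)\,\mathbb E^x\widehat Z\le e^{2m/N}Z_o^2 .
$$
Finally, $e^z-1\le3z/2$ for $0\le z\le2/3$. ∎

## B Proof of Theorem 2

Suppose that each base function is multiplied by $\prod_{i\in I_v}r_i(y_i)$, for given nonnegative functions $r_i$ on $\Sigma$. By induction, the function at every node is multiplied by the corresponding product over its scope. Taking the $r_i$ to be indicators of the symbols of $u$ for $i\le|u|$, and $r_i\equiv1$ otherwise, gives a circuit of total mass $Z(u)$. Its base nodes are tractable.

We first check bit complexity. At a union node, $|R_v|=\sum_jw_j|\widehat M_{c_j}|f_j$, where $f_j\in\{0,1/N,\dots,1\}$ is the fraction of strings kept from child $j$. Every mass is therefore a sum over derivations of products of weights, base masses and at most $m$ such fractions. No edge or base node occurs twice in a derivation. So all masses have a common denominator, and numerators, of polynomial length. The same argument applies to exact evaluations of the circuit. With polynomially many fair bits, we can simulate a whole run to within total variation distance $1/12$.

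Set $\alpha=\epsilon/(3T)$ and $N=\lceil12m/\alpha^2\rceil$. By Theorem 1 and Chebyshev's inequality, a simulated run returns a value in $(1\pm\alpha)Z(u)$ with probability at least $2/3$. The median of $O(T\log A+\log(1/\delta))$ independent runs then fails with probability at most $\delta/(2A^T)$. There are at most $2A^T$ prefixes. By a union bound, which needs no independence between prefixes, all estimates are accurate with probability at least $1-\delta$.

On this event, $|\log\widetilde Z-\log Z|\le\epsilon$. Moreover, if $M(x)>0$, then
$$
q_t(x_t)\ge\frac{1-\alpha}{1+\alpha}\cdot\frac{Z(x_1\cdots x_t)}{Z(x_1\cdots x_{t-1})}
\ge e^{-\epsilon/T}\,\frac{Z(x_1\cdots x_t)}{Z(x_1\cdots x_{t-1})} .
$$
Multiplying over $t$ gives $q(x)\ge e^{-\epsilon}M(x)/Z$. Each round computes $A$ medians, which gives the stated cost. ∎

## C Proof of Proposition 1

Pair up the symbols, and take a binary code of length $\lfloor A/2\rfloor$ and relative distance at least $1/4$. Each codeword selects one symbol from each pair, and we take the uniform distribution on the selected symbols. By the Gilbert–Varshamov bound, this gives $e^{\Omega(A)}$ distributions at pairwise total variation distance at least $1/4$. Choose $c_0\le1/80$ so that there are at least $e^{c_0A}$ of them. Suppose that the circuit has fewer nodes than this.

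Call a node *central* if $T/3\le|I_v|\le2T/3$. Every derivation from the root contains a central node, found by always descending to the child with the larger scope.

Put $\eta=10^{-3}$. For each of our distributions $\theta$, draw an i.i.d. string $x^\theta$. On a fixed set of at least $T/3$ coordinates, its empirical distribution is within $\eta$ of $\theta$ except with probability $2^Ae^{-2\eta^2T/3}$. This follows from Hoeffding's inequality and a union bound over subsets of $\Sigma$. For large $c_1$, we can therefore fix $x^\theta$ so that this holds on every central scope and on its complement.

By the pigeonhole principle, the derivations $\tau_o(x^\theta)$ and $\tau_o(x^{\theta'})$ share a central node $v$ for some $\theta\ne\theta'$. Write $x^\theta=(y,z)$ and $x^{\theta'}=(y',z')$, where the first component lies on $I_v$. Two applications of Lemma 1 give
$$
M'(y',z)\,M'(y,z')\ge M'(y,z)\,M'(y',z').\tag{5}
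$$

Let $\widehat P$ denote the maximized i.i.d. likelihood of a string. Then
$$
\log M(y,z)=\log\widehat P(y)+\log\widehat P(z)-T\,\mathcal I(y,z),
$$
where $\mathcal I(y,z)$ is the mutual information between the symbol at a uniformly random coordinate and the indicator that this coordinate lies in $I_v$. If the empirical distributions of $y$ and $z$ are at distance $D$, then
$$
\tfrac49D^2\le\mathcal I(y,z)\le D\log2 .
$$
The lower bound follows from Pinsker's inequality and centrality. The upper bound holds because the channel from the indicator to the symbol is a degraded erasure channel with erasure probability $1-D$.

The original pairs have $D\le2\eta$, so $\mathcal I\le0.0014$. The crossed pairs have $D\ge1/4-2\eta$, so $\mathcal I\ge0.027$. Therefore
$$
\log\frac{M(y,z)\,M(y',z')}{M(y',z)\,M(y,z')}>\frac T{20} .
$$
By (5), the same quantity is at most $4c_0T\le T/20$, a contradiction. ∎

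## D Proofs for Section 4

**Proof of Corollary 1.** For a nonempty set $J$ of coordinates, let
$$
B_J(y)=\prod_{a\in\Sigma}\big(n_a(y)/|J|\big)^{n_a(y)},
$$
where $n_a(y)$ counts the occurrences of $a$ in $y$. This is the envelope of the i.i.d. sources on $J$. If a prefix has counts $(c_a)$ and $h$ coordinates remain, the sum of $B_J$ over its completions is
$$
\frac{h!}{|J|^{|J|}}\ [z^h]\prod_{a\in\Sigma}\ \sum_{j=0}^h\frac{(c_a+j)^{c_a+j}}{j!}\,z^j .
$$
Here $[z^h]$ extracts a coefficient. The computation takes $A$ truncated polynomial multiplications, so $B_J$ is tractable.

Put $B'_J=e^{-b_J}B_J$. For $t\ge k\ge2$, define
$$
U_{t,1}=B'_{[1,t]}\ \ (t\ge 1),\qquad
U_{t,k}=\max_{k-1\le t'<t}U_{t',k-1}\otimes B'_{[t'+1,t]} .
$$
The envelope is the maximum of $e^{-b_k}U_{T,k}$ over $k$ with $b_k<\infty$. This circuit has size $O(T^3)$, so Theorem 2 applies.

For the first statement, set all interval penalties to zero, and let the penalty on the number of segments be zero up to $k$ and infinite beyond it. For the second, the assumed forecaster $q'$ satisfies $M\le q'$ pointwise. Hence $Z\le1$, and the weighted regret of (1) is at most $\epsilon$. ∎

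**Proof of Corollary 2.** *Automata.* Let $p_{i,t}(\cdot\mid\sigma)$ be the prediction of expert $i$ in round $t$ when the outcome automaton is in state $\sigma$. For a state $g$ of the expert automaton, define a function $V_{t,g,\sigma}$ on $\Sigma^t$ as follows. It is zero unless the string leads to $\sigma$. Otherwise, it is the largest weighted likelihood of a path of length $t$ from the initial state to $g$.

Then $V_{t,g,\sigma}$ is the maximum of $w\,V_{t-1,g',\sigma'}\otimes B$ over states $\sigma'$ and transitions $g'\to g$ with label $i$ and weight $w$. Here $B$ is the one-coordinate base function
$$
B(a)=p_{i,t}(a\mid\sigma')\,\mathbf 1[a\text{ leads from }\sigma'\text{ to }\sigma].
$$
At $t=1$, use the initial states and omit the left factor. Omit pairs $(t,g)$ that no path reaches. The root takes the maximum over all $\sigma$ and all final $g$. This circuit has polynomial size.

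*Trees.* In dimension $d$, axis-parallel boxes cut out at most $T^{2d}$ nonempty sets $J$ of rounds. Let $D_{J,j}$ be the envelope on $J$ of trees with at most $j$ leaves. It is the maximum of $B_J$ and of the products $D_{J_1,j_1}\otimes D_{J_2,j_2}$. These range over axis-parallel splits of $J$ into nonempty parts and over positive $j_1,j_2$ with $j_1+j_2=j$. The circuit has size $O(dk^2T^{2d+1})$.

*Histograms.* The proof of Theorem 2 only needs, for each prefix $u$, a circuit whose mass is a known multiple of $Z(u)$. Let $h=T-|u|$, and let $c_J$ count the symbols of $u$ in an interval $J\subseteq[A]$. We take as coordinates the future counts $n_1,\dots,n_A\in\{0,\dots,h\}$. Define base functions
$$
G_{J,j}\big((n_a)_{a\in J}\big)=
\mathbf 1\Big[\sum_{a\in J}n_a=j\Big]\,
\Big(\frac{c_J+j}{T|J|}\Big)^{c_J+j}\prod_{a\in J}\frac1{n_a!} .
$$
They are tractable by the multinomial theorem. Set $U_{a,1,j}=G_{[1,a],j}$ and
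$$
U_{a,i,j}=\max_{i-1\le a'<a,\ 0\le j'\le j}U_{a',i-1,j'}\otimes G_{[a'+1,a],\,j-j'} .
$$
A count vector with sum $h$ corresponds to $h!/\prod_an_a!$ completions of $u$. Hence $Z(u)=h!\,|U_{A,k,h}|$. ∎

**Proof of Proposition 2.** Identify expert sequences with $\sigma\in\{-1,1\}^T$. The number of sequences with at most $k$ segments is
$$
2\sum_{j<k}\binom{T-1}j\le\sum_{j\le k}\binom Tj\le(e\ell)^k .
$$
Let $X$ be uniform on $\{-1,1\}^T$, and let $S$ be the maximum of $\langle\sigma,X\rangle$ over these sequences. Put $\lambda=\sqrt{2\log(e\ell)/\ell}\ge1/\ell$. By $1+z\le e^z$, Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$,
$$
Z\le\mathbb E\,e^{S/\ell}\le\big(\mathbb E\,e^{\lambda S}\big)^{1/(\lambda\ell)}
\le\big((e\ell)^ke^{\lambda^2T/2}\big)^{1/(\lambda\ell)}=e^{k\lambda}.
$$

Now let $q=\sum_{\sigma'}\pi(\sigma')p_{\sigma'}$ for any prior $\pi$ on $\{-1,1\}^T$. Put $\beta=(\ell-1)/(\ell+1)$, so that $\beta^\ell\le e^{-2}$. On the outcome sequence $x=\sigma$,
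$$
q(\sigma)/p_\sigma(\sigma)=\sum_{\sigma'}\pi(\sigma')\,\beta^{d_H(\sigma,\sigma')},
$$
where $d_H$ is the Hamming distance. Average over the $2^k$ sequences $\sigma$ that are constant on consecutive blocks of length $\ell$. For fixed $\sigma'$, each block contributes a factor of the form $(\beta^j+\beta^{\ell-j})/2$, which is at most $(1+e^{-2})/2<e^{-1/2}$. So the regret is at least $k/2$ on one of these sequences. ∎

## E Proof of Theorem 3

Let $\widehat P$ be the maximized Bernoulli likelihood, and let $C(j)=\sum_{y\in\{0,1\}^j}\widehat P(y)$. Then $C(0)=1$, $C(1)=2$ and $C(2)=5/2$. For $i,j\ge1$,
$$
C(i+j)<C(i)\,C(j),\tag{6}
$$
because $\widehat P(yz)\le\widehat P(y)\widehat P(z)$, with strict inequality at $y=0^i$, $z=1^j$.

For each model, we reduce from an NP-complete problem on graphs with $\nu$ vertices. Given an integer $L\ge1$, the reduction produces a class, a threshold $W$, and an efficiently recognizable set of *witness* strings. For a constant $c>0$ and a polynomial $g=g(\nu)$, it has the following properties.

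- (a) The horizon satisfies $T\le gL$.
- (b) A no-instance has no witnesses. In a yes-instance, the witnesses have envelope mass at least $W$.
- (c) The other strings have envelope mass at most $e^{g-cL}W$.

**Bayesian networks.** For $\xi,\zeta\in\{0,1\}^n$, define
$$
\psi(\xi,\zeta)=\prod_{a,b\in\{0,1\}}C\big(\#\{i:\xi_i=a,\ \zeta_i=b\}\big).
$$
Let $\psi^*$ be the maximum of $\psi$. Let $H$ be the graph on $\{0,1\}^n$ whose edges are the maximizing pairs.

The graph $H$ has no loops. Indeed, since $n\ge3$, the pair $(\xi,\xi)$ has a cell with at least two indices. Flipping the second string at one of these indices splits the cell, which increases $\psi$ by (6).

The graph $H$ also contains a triangle. If $(\xi,\zeta)$ is an edge, then any two of $\xi$, $\zeta$ and $\xi\oplus\zeta$ induce the same partition of $[n]$. All three pairs are thus maximizers, and the strings are distinct because $H$ has no loops.

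Hell and Nešetřil (1990) proved that, for every fixed loopless non-bipartite graph $H$, it is NP-complete to decide whether a given graph has a homomorphism to $H$. Given a graph $G=(V,E)$, create one parentless variable for each vertex. For each edge, create $L$ variables whose parents are its endpoints.

Let $\xi_u\in\{0,1\}^n$ be the values of vertex $u$ in the $n$ samples. The maximized likelihood factorizes over variables and parent configurations. Summing it over the values of the edge variables gives
$$
\prod_{u\in V}\widehat P(\xi_u)\prod_{uv\in E}\psi(\xi_u,\xi_v)^L .
$$
A string is a witness if $u\mapsto\xi_u$ is a homomorphism to $H$. Since $\widehat P(\xi_u)\ge2^{-n}$, property (b) holds with $W=2^{-n\nu}(\psi^*)^{L|E|}$.

Let $e^{-c}\psi^*$ be the largest value of $\psi$ below $\psi^*$. There are at most $2^{n\nu}$ other maps, and their total mass is at most $4^{n\nu}e^{-cL}W$. Also $T=n(\nu+L|E|)$. So (a) and (c) hold with $g=2n\nu^2$.

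**Finite-state sources.** We reduce from directed Hamiltonian path with a given start vertex. Add a self-loop at each vertex, which does not change the answer. Put $h=\lceil\log_2\nu\rceil$.

Represent each vertex by a chain of $L$ states, in which both symbols advance, followed by a complete binary tree of depth $h$. The $2^h$ transitions leaving the tree lead to the chains of the out-neighbors, reaching each at least once. The automaton starts at the chain of the start vertex, and $T=\nu(L+h)$.

The $\nu h$ bits read in the trees determine a walk through $\nu$ chains. Call a string a witness if this walk repeats no vertex. Fix the tree bits, and let $n_v$ be the number of passes through the chain of $v$. The sum of the envelope over the chain bits is $\prod_vC(n_v)^L$, times a factor of at most one from the tree states.

For a witness walk, no state reads more than one symbol, so this sum equals $W=2^{\nu L}$. For any other walk, (6) gives $\prod_vC(n_v)\le\frac58\,2^\nu$. The non-witnesses therefore have mass at most $2^{\nu h}(5/8)^LW$. So (a)–(c) hold with $g=2\nu^2$ and $c=\log(8/5)$.

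**Part 1.** Take $L=\lceil g^{2/\kappa}\rceil$. We may assume $g>4/c$. Then $T^{1-\kappa}\le L/g$ and $g\le L/g$, so $cL-g>3T^{1-\kappa}$. In a yes-instance, $\log Z\ge\log W$. In a no-instance, $\log Z<\log W-3T^{1-\kappa}$. An estimate with error $T^{1-\kappa}$ distinguishes the two cases.

**Part 2.** With the same $L$, the non-witnesses have mass at most $e^{-3}W$. In a yes-instance, the NML distribution thus gives probability at least $3/4$ to witnesses. A forecaster with excess $\Delta$ satisfies $q\ge e^{-\Delta}M/Z$ for at least half of its seeds. Sampling from its predictions produces a witness with probability at least $\frac38e^{-\Delta}$. For $\Delta=O(\log T)$, polynomially many trials give an RP algorithm.

**Part 3.** Fix $\nu$, and let $\mathcal Y$ be any nonempty set of yes-instances on $\nu$ vertices. Put $K=\lceil(8gL)^{1/\kappa}\rceil$. Draw $G_1,\dots,G_K$ independently and uniformly from $\mathcal Y$, and give the forecaster the disjoint union of their networks. The NML distribution $P$ of this network is the product of those of its components. The horizon is at most $KgL$. For a good seed, we therefore have
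$$
\mathrm{KL}(P\,\|\,q)\le(KgL)^{1-\kappa}\le K/8 .
$$

Let $Q_j$ generate the bits of component $j$ from the forecaster's predictions, and all other bits from the conditional distributions of $P$. The chain rule gives
$$
\sum_{j=1}^K\mathrm{KL}(P\,\|\,Q_j)=\mathrm{KL}(P\,\|\,q).
$$
By Pinsker's and Jensen's inequalities, the total variation distance between $P$ and $Q_j$ is at most $1/4$ on average over a uniform $j$. So, for a good seed, $Q_j$ produces a witness for $G_j$ with average probability at least $1/2$. Accounting for bad seeds and finite-precision sampling leaves probability at least $1/5$.

Under $Q_j$, the bits of the other components can be drawn in advance, and their law does not depend on $G_j$. By averaging, we can fix $j$, the other graphs, their bits, the seed and the sampling coins, while keeping success probability at least $1/5$ over $G_j$. This gives a Boolean circuit of size polynomial in $\nu$ that finds a homomorphism for a fifth of $\mathcal Y$.

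Start with all yes-instances, remove those that are solved, and repeat. After $O(\nu^2)$ repetitions, none remain. Running all these circuits and checking their outputs decides an NP-complete problem with circuits of polynomial size. ∎

## F Proof of Theorem 4

Define
$$
W_t=\sum_xM(x)\prod_{i\le t}r_i(x_i),\qquad
W_{t,a}=\sum_{x:\,x_t=a}M(x)\prod_{i<t}r_i(x_i).
$$
Then $W_0=Z$, $\sum_aW_{t,a}=W_{t-1}$ and $\sum_ar_t(a)W_{t,a}=W_t$.

As in Appendix B, each $W_{t,a}$ is the mass of a reweighted circuit. Its base nodes are tractable by hypothesis. In round $t$, use fresh randomness to estimate each $W_{t,a}$ with relative error $\epsilon/(3T)$ and failure probability $\delta/(AT)$. Normalize the estimates to obtain $q_t$, playing uniformly if they all vanish. These guarantees hold conditionally on the past, so all estimates are accurate with probability at least $1-\delta$.

For every comparator $p$,
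$$
W_T\ge w(p)\sum_xp(x)\prod_tr_t(x_t)=w(p)\prod_t\langle p_t,r_t\rangle .
$$
If $W_T=0$, every comparator has infinite loss and there is nothing to prove. Otherwise, all $W_t$ are positive, and accurate estimates give $\langle q_t,r_t\rangle\ge e^{-\epsilon/T}W_t/W_{t-1}$. Hence
$$
\prod_t\langle q_t,r_t\rangle\ge e^{-\epsilon}\,W_T/Z ,
$$
which proves the regret bound.

For switching portfolios, use the circuit of Corollary 1. The value $B_J(y)$ depends only on the count vector of $y$. Expanding $\prod_{i\in J}\sum_ar_i(a)z_a$ gives the total weight of every count vector in time $T^{O(A)}$. The hypothesis on base nodes therefore holds for fixed $A$. ∎
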